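\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks[4]

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EEE}{\mathcal{E}}
\newcommand{\bt}{\bar\theta}
\newcommand{\Par}{\mathrm{par}}
\newcommand{\Sym}{\mathrm{sym}}
\newcommand{\Rank}{\mathrm{rank}}
\newcommand{\Lin}{\mathrm{lin}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}
\newcommand{\from}{\mathbin{\|}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Signed-rank e-tests of symmetry\\in a Brownian assay model}
\author{Claude}
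\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Vovk and Wang showed that, against Gaussian shifts, the sign and Wilcoxon e-tests of symmetry have efficiencies $2/\pi$ and $3/\pi$, and they proposed studying other assay models.
  We give a location model in which no e-test based on signed ranks has positive efficiency.
  Its density is continuous, positive, and built from a typical Brownian path.
  For a small shift $\theta$, the best e-test of symmetry needs order $|\theta|^{-1}$ observations and has efficiency $1/2$, whereas the best signed-rank e-test needs order $|\theta|^{-4/3}$.
  We identify the exact constant by showing that, at this sample size, the optimal signed-rank e-value converges in distribution under the null hypothesis to the partition function of a continuum directed random polymer.
  Linear rank statistics turn out to be suboptimal even among rank statistics.
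  In a circular version of the model, the limiting null law of the log e-value is the Kardar--Parisi--Zhang crossover distribution; after normalization, this limit approaches the Tracy--Widom law as the e-power grows.
\end{abstract}

\section{Introduction}

One of the main lessons of the theory of rank tests is that little is lost by ranking.
For a symmetric location model with finite Fisher information, a linear signed-rank test with suitable scores is asymptotically as powerful as the likelihood ratio test \cite{HS}, \cite[Chap.~15]{vdV}.
Le Cam and Yang \cite{LY} and Hallin and Werker \cite{HW} explain this phenomenon for regular models in general, and H\'ajek \cite{Hajek} showed that ranks are also sufficient in Bahadur's sense, where the alternative is fixed.
Janssen and Mason \cite{JM} developed rank tests for non-regular location models with singularities of Weibull type.

Vovk and Wang \cite{VW} carried Pitman's efficiency over to testing with e-values.
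They compare a nonparametric e-test of symmetry with the likelihood ratio in a parametric model, called the assay model.
In the Gaussian assay model they obtain efficiencies $1$, $2/\pi$, and $3/\pi$ for Fisher's, the sign, and Wilcoxon's e-tests.
They propose making the same comparison in other assay models and using those models to design new e-tests.
The classical theory suggests that scores adapted to the model will bring the efficiency of a signed-rank e-test up to 1.

This paper gives an example in which that programme fails, and measures the failure exactly.
The assay model consists of the shifts of one symmetric density whose central part is as rough as a Brownian path.
For almost every positive path, the numbers of observations needed to reach a fixed e-power $\beta$ against the shift $\theta\to0$ are asymptotically as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
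  parametric likelihood ratio & $(2\beta/T)\,|\theta|^{-1}$\\
  best e-test of symmetry & $(4\beta/T)\,|\theta|^{-1}$\\
  best signed-rank e-test & $(\Psi^{-1}(\beta))^{2/3}\,|\theta|^{-4/3}$\\
  best linear signed-rank e-test & $(\beta/\gamma)^{2/3}\,|\theta|^{-4/3}$
\end{tabular}
\end{center}
Here $T$ and $\gamma$ are explicit constants, and $\Psi(\kappa)=\E(\Lambda_\kappa\log\Lambda_\kappa)$, where $\Lambda_\kappa$ is the partition function of a continuum directed random polymer.
The third line is a lower bound for all e-variables that depend only on the signed ranks, even those chosen with full knowledge of the density and of $\theta$.
It comes from our main result, Theorem~\ref{thm:limit}, which says that the likelihood ratio of the signed ranks converges in distribution to $\Lambda_\kappa$ under the null hypothesis when $n^{3/2}\theta^2\to\kappa$.
In regular models the corresponding limit is lognormal.
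We know of no earlier appearance of the polymer limit in the theory of rank tests.

Sect.~\ref{sec:families} defines the four families of e-tests, and Sect.~\ref{sec:model} defines the assay model.
The first two lines of the table are derived in Sect.~\ref{sec:sym}.
We introduce $\Lambda_\kappa$ in Sect.~\ref{sec:Lambda}, prove two lemmas on order statistics in Sect.~\ref{sec:order}, and use them in Sect.~\ref{sec:limit} to prove the limit theorem.
Sect.~\ref{sec:ARE} contains the last two lines of the table and, for a circular version of the model, the connection with the Tracy--Widom law.
Some questions that we leave open are listed in Sect.~\ref{sec:conclusion}.

\section{Four families of e-tests}
\label{sec:families}

An \emph{e-variable} for a probability measure $P$ is a nonnegative random variable $E$ with $\int E\d P\le1$.
Its \emph{e-power} against $Q$ is $\int\log E\d Q$.
If $Q\ll P$, the largest e-power is the Kullback--Leibler divergence $\KL(Q\from P)$, and it is attained by $\dd Q/\dd P$ \cite[Lemma~2.1]{VW}.

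Let $(Q_\theta)$ be a family of absolutely continuous distributions on $\R$, with $Q_0$ symmetric around 0, and let $Z_1,\dots,Z_n$ be IID from $Q_\theta$.
Ties and zeros have probability 0 and will be ignored.
Write $s_i\in\{-1,1\}$ for the sign of the observation with the $i$th smallest magnitude.
The vector $s=(s_1,\dots,s_n)$ carries all the information in the signed ranks, since the permutation that orders the magnitudes is uniform and independent of $s$.
Under symmetry, $s$ is uniform on $\{-1,1\}^n$, and we write $\E_0$ for the corresponding expectation.
We compare four nested families:
\begin{itemize}
\item $\EEE_\Par$ consists of all e-variables for $Q_0^n$;
\item $\EEE_\Sym$ consists of the nonnegative functions on $\R^n$ whose average over the $2^n$ sign changes of any point is at most 1;
\item $\EEE_\Rank$ consists of the nonnegative functions $E(s)$ with $\E_0E\le1$;
\item $\EEE_\Lin$ consists of the products $\prod_{i=1}^n e^{\lambda_is_i}/\cosh\lambda_i$, where $\lambda_1,\dots,\lambda_n\in\R$.
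\end{itemize}
The sign and Wilcoxon e-tests of \cite{VW} belong to $\EEE_\Lin$, with $\lambda_i$ constant and proportional to $i$, respectively.

For each family $\EEE_\bullet$, let $\Pi_\bullet(n,\theta)$ be the largest e-power of its members against $Q_\theta^n$, and let $n_\bullet=n_\bullet(\beta,\theta)$ be the least $n$ with $\Pi_\bullet(n,\theta)\ge\beta$.
Following \cite[Sect.~5]{VW}, we say that $\EEE_\bullet$ has \emph{efficiency} $c$ if $n_\Par/n_\bullet\to c$ as $\theta\to0$, for every $\beta>0$.

Let $H_\theta$ be the distribution function of $|Z_1|$, and set
\[
  m_\theta(u):=\E\bigl(\sign Z_1\bigm|H_\theta(|Z_1|)=u\bigr),
  \qquad u\in(0,1).
\]
We assume $|m_\theta|<1$.
Throughout, $U=(U_1,\dots,U_n)$ is the vector of order statistics of $n$ independent uniform variables on $[0,1]$.
For $|x|<1$, put
\[
  \phi(x):=\max_\lambda(\lambda x-\log\cosh\lambda)
  =\frac{1+x}{2}\log(1+x)+\frac{1-x}{2}\log(1-x),
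\]
so that $\phi(x)\sim x^2/2$ as $x\to0$.

\begin{lemma}\label{lem:powers}
  The optimal member of $\EEE_\Rank$ is
  \begin{equation}\label{eq:L}
    L_{n,\theta}(s):=\E_U\prod_{i=1}^n\bigl(1+s_im_\theta(U_i)\bigr),
  \end{equation}
  and so $\Pi_\Rank=\E_0(L_{n,\theta}\log L_{n,\theta})$.
  Moreover,
  \[
    \Pi_\Sym=n\int_0^1\phi(m_\theta(u))\d u,
    \qquad
    \Pi_\Lin=\sum_{i=1}^n\phi\bigl(\E\,m_\theta(U_i)\bigr).
  \]
  All three e-powers are nondecreasing in $n$.
\end{lemma}

\begin{proof}
  The ordered values of $H_\theta(|Z_j|)$ are distributed as $U$.
  Given these values, the signs $s_i$ are independent with means $m_\theta(U_i)$.
  Hence the product in \eqref{eq:L} is the conditional likelihood ratio of the signs, and its conditional e-power is $\sum_i\phi(m_\theta(U_i))$.
  This gives $\Pi_\Sym$.
  Averaging over $U$ shows that $L_{n,\theta}$ is the likelihood ratio of $s$.
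  The formula for $\Pi_\Lin$ follows by maximizing over each $\lambda_i$.

  Dropping the last of $n+1$ observations deletes a uniformly chosen entry of $s$.
  So $\Pi_\Rank$ is monotone by the data processing inequality.
  If $a_1,\dots,a_{n+1}$ are the means of the signs before the deletion, the means after it are $((n+1-i)a_i+ia_{i+1})/(n+1)$.
  Convexity of $\phi$ then gives $\Pi_\Lin(n,\theta)\le\frac{n}{n+1}\Pi_\Lin(n+1,\theta)$.
\end{proof}

\begin{remark}
  Lemma~\ref{lem:powers} is standard.
  Formula \eqref{eq:L} is a variant of Hoeffding's formula \cite{Hoeffding}.
  For optimal e-variables under symmetry and other group invariances, see \cite{Koning,LRR}.
\end{remark}

\section{A Brownian assay model}
\label{sec:model}

Fix $\tau\in(0,1]$, which will be the probability of the rough part of the density.
Let $\W$ be the Wiener measure on paths $w:[0,\tau]\to\R$ with $w(0)$ distributed according to Lebesgue measure.
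``Almost every $w$'' refers to $\W$, or equivalently to a standard Brownian motion whose starting point has a positive density.
Take a path that is positive on $[0,\tau]$; such paths form a set of positive measure.
We extend it in one of two ways.
\begin{itemize}
\item \emph{The model on the line} ($\tau<1$).
  Put $w(u):=w(\tau)(1-u)/(1-\tau)$ for $u\in(\tau,1)$, and extend $w$ to an even function on $(-1,1)$.
\item \emph{The model on the circle} ($\tau=1$).
  Extend $w$ to an even function on $\R$ with period 2.
\end{itemize}
In both cases let $G$ be the inverse of the function $u\mapsto\int_0^u\dd v/w(v)$, and set
\[
  f(z):=\frac{G'(z)}{2}=\frac{w(G(z))}{2},
  \qquad
  T:=\int_0^\tau\frac{\dd u}{w(u)}.
\]
On the line, $f$ is a continuous, positive, symmetric probability density, with exponential tails outside $[-T,T]$.
We let $Q_\theta$ have density $f(z-\theta)$ on $\R$.
On the circle, $f$ has period $2T$, and we let $Q_\theta$ have density $f(z-\theta)$ on $[-T,T]$.

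Replacing $\theta$ by $-\theta$ only reverses all signs, so in proofs we take $\theta>0$.
In both models $H_\theta(y)=(G(y-\theta)+G(y+\theta))/2$.
If $u=H_\theta(y)$, then $G(y\pm\theta)=u\pm d$ for some $d>0$, and therefore
\begin{equation}\label{eq:m}
  m_\theta(u)=\frac{f(y-\theta)-f(y+\theta)}{f(y-\theta)+f(y+\theta)}
  =\frac{w(u-d)-w(u+d)}{w(u-d)+w(u+d)},
  \qquad
  \int_{u-d}^{u+d}\frac{\dd v}{w(v)}=2\theta.
\end{equation}

\subsection*{Approximation by stochastic integrals}

For an integer $a\ge2$, let $\Omega_a$ be the set of paths such that
\[
  1/a\le w(u)\le a,
  \qquad
  |w(u)-w(v)|\le a|u-v|^{0.49}
  \qquad(u,v\in[0,\tau]).
\]
Almost every positive path lies in $\Omega_a$ for all large $a$.
So we fix $a$ and argue on $\Omega_a$.
Constants in $O(\cdot)$ may depend on fixed parameters such as $a$ and $\tau$, but not on the path in $\Omega_a$.

To obtain an exceptional set of paths that does not depend on $\theta$, we round $\theta$ to $\bt:=1/\lceil1/\theta\rceil$; note that $0\le\theta-\bt\le\theta^2$.
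Put $r:=2a\bt$.
Since $w\le a$, we have $d\le r$ in \eqref{eq:m}, both for $\theta$ and for $\bt$, when $\theta\le1$.
For $u\in[r,\tau-r]$ define
\begin{gather*}
  \mu(u):=m_{\bt}(u),
  \qquad
  K_0(u,v):=\frac{\one\{|v-u|\le\bt w(u-r)\}}{2w(u-r)},\\
  g_0(u):=-\int K_0(u,v)\d w(v)
  =\frac{w\bigl(u-\bt w(u-r)\bigr)-w\bigl(u+\bt w(u-r)\bigr)}{2w(u-r)}.
\end{gather*}
Define $\tilde g_0(u)$ in the same way as $g_0(u)$, with $w(u+r)$ in place of $w(u-r)$.
For other $u$, all four functions are 0.
Thus $g_0(u)$ is an It\^o integral, and $\tilde g_0(u)$ is an It\^o integral for the time-reversed path.
We call these \emph{forward} and \emph{backward} integrals.

These functions must also be defined off $\Omega_a$.
For this purpose we truncate $w$ to $[1/a,a]$ in the formulas \eqref{eq:m} defining $\mu$, and we truncate the values $w(u\pm r)$ likewise.
Nothing changes on $\Omega_a$, and for every path, $\mu(u)$, $g_0(u)$, and $\tilde g_0(u)$ depend only on the restriction of $w$ to $[u-r,u+r]$.

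\begin{lemma}\label{lem:approx}
  On $\Omega_a$, uniformly in $u$:
  \begin{enumerate}
  \item[(i)] $m_\theta$, $\mu$, $g_0$, and $\tilde g_0$ are $O(\theta^{0.49})$;
  \item[(ii)] $m_\theta-\mu=O(\theta^{0.98})$ outside $[0,r)\cup(\tau-r,\tau+r)$;
  \item[(iii)] $\mu-g_0$ and $\mu-\tilde g_0$ are $O(\theta^{0.73})$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  The function $G$ is Lipschitz.
  So $\log f$ is H\"older with exponent $0.49$ on $[-T,T]$, and beyond this interval it is continued linearly or periodically.
  This gives (i) for $m_\theta$ and $\mu$; for $g_0$ and $\tilde g_0$ it is immediate.
  On the line it also gives $m_\theta(u)=O(\theta)$ for $u\ge\tau+r$.
  For $u\in[r,\tau-r]$, replacing $\theta$ by $\bt$ changes $d$ by at most $a\theta^2$, and hence changes $m_\theta(u)$ by $O(\theta^{0.98})$.
  This proves (ii).

  By the mean value theorem, the value of $d$ corresponding to $\bt$ is $\bt w(v)$ for some $v\in[u-r,u+r]$.
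  It differs from $\bt w(u\pm r)$ by $O(\theta^{1.49})$.
  So the numerators of $\mu$, $g_0$, and $\tilde g_0$ differ by $O(\theta^{1.49\times0.49})=O(\theta^{0.73})$.
  The difference between their denominators contributes $O(\theta^{0.98})$.
\end{proof}

\begin{lemma}\label{lem:tail}
  Let $I$ be a forward or backward integral over $[0,\tau]$ whose integrand is bounded in absolute value by $\eta$ on $\Omega_a$.
  Then, for all $x>0$,
  \[
    \W\bigl(\Omega_a\cap\{|I|>x\}\bigr)\le2a\exp\bigl(-x^2/(2\eta^2)\bigr).
  \]
\end{lemma}

\begin{proof}
  Both $\W$ and $\Omega_a$ are invariant under time reversal, so it is enough to consider a forward integral.
  Condition on $w(0)\in[1/a,a]$.
  A continuous local martingale $M$ starting from 0 satisfies $\mathbb{P}(|M_\tau|>x,\ \langle M\rangle_\tau\le\eta^2)\le2e^{-x^2/(2\eta^2)}$, by Markov's inequality for its exponential supermartingales.
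  Integrate this bound over $w(0)$.
\end{proof}

We will also use It\^o's product formula.
Suppose that $g(u)=-\int K(u,v)\d w(v)$ and $g'(u')=-\int K'(u',v)\d w(v)$ are forward integrals.
Then
\begin{multline}\label{eq:Ito}
  g(u)g'(u')=\int K(u,v)K'(u',v)\d v\\
  +\int\bigl(X_v(u)K'(u',v)+X'_v(u')K(u,v)\bigr)\d w(v),
\end{multline}
where $X_v(u):=\int_0^vK(u,\cdot)\d w$ and $X'$ is defined similarly.
For $K=K_0$ we have, on $\Omega_a$,
\begin{equation}\label{eq:K-bounds}
  X_v(u)=O(\theta^{0.49}),
  \quad
  K=O(1),
  \quad
  \int K(u,v)\d v=O(\theta),
  \quad
  \int K(u,v)\d u=O(\theta).
\end{equation}

\section{Asymptotic efficiency of the best e-test of symmetry}
\label{sec:sym}

In our model, replacing the parametric null hypothesis by that of symmetry only doubles the sample size.

\begin{theorem}\label{thm:sym}
  For almost every positive path $w$ and every $\beta>0$, as $\theta\to0$,
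  \[
    n_\Par\sim\frac{2\beta}{T|\theta|},
    \qquad
    n_\Sym\sim\frac{4\beta}{T|\theta|}.
  \]
  In particular, the efficiency of $\EEE_\Sym$ is $1/2$.
\end{theorem}

\begin{proof}
  By Lemma~\ref{lem:approx}, $\int m_\theta^2=\int g_0^2+O(\theta^{1.22})$.
  By \eqref{eq:Ito} and the stochastic Fubini theorem,
  \[
    \int g_0^2(u)\d u
    =\int_r^{\tau-r}\frac{\bt\d u}{2w(u-r)}
    +\int\left(2\int X_v(u)K_0(u,v)\d u\right)\dd w(v).
  \]
  The first term is asymptotic to $T\theta/2$.
  The integrand in the second is $O(\theta^{1.49})$ by \eqref{eq:K-bounds}.
  Lemma~\ref{lem:tail} and the Borel--Cantelli lemma, applied along $\bt=1,1/2,1/3,\dots$, show that the second term is $O(\theta^{1.4})$ for almost every $w\in\Omega_a$.
  Hence $\int m_\theta^2\sim T\theta/2$.
  Since $m_\theta\to0$ uniformly, Lemma~\ref{lem:powers} gives $\Pi_\Sym/n\sim T\theta/4$.

  By shift invariance and \eqref{eq:m},
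  \[
    \frac{\Pi_\Par}{n}=\KL(Q_{\theta/2}\from Q_{-\theta/2})
    =\int_0^1m_{\theta/2}\log\frac{1+m_{\theta/2}}{1-m_{\theta/2}}\d u
    \sim2\int_0^1m_{\theta/2}^2\d u
    \sim\frac{T\theta}{2}.
    \qedhere
  \]
\end{proof}

\section{The limiting e-variable}
\label{sec:Lambda}

An informal calculation indicates what to expect from ranks.
The function $m_\theta$ is roughly $\theta$ times a white noise averaged over windows of width $\theta$.
The rank $i$ locates $U_i$ only to within $n^{-1/2}$.
Averaging $m_\theta$ over this longer distance leaves a function of size $\theta n^{1/4}$, and so the total signal is of order $n^{3/2}\theta^2$.
When this quantity is of order 1, the fluctuations of $U$, which form a Brownian bridge, cannot be neglected in \eqref{eq:L}.
We now define the resulting limit.

Let $b$ be a standard Brownian bridge on $[0,1]$, and let $\xi$ be an independent Gaussian white noise on $[0,1]\times\R$.
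Put $\Delta_k(\tau):=\{t:0<t_1<\dots<t_k<\tau\}$, and let $\rho_t$ be the density of $(b(t_1),\dots,b(t_k))$.
With $t_0:=0$ and $t_{k+1}:=1$, the Gaussian and Dirichlet integrals give
\begin{equation}\label{eq:rho}
  \|\rho_t\|_2^2=(4\pi)^{-k/2}\prod_{j=0}^k(t_{j+1}-t_j)^{-1/2},
  \qquad
  \int_{\Delta_k(1)}\|\rho_t\|_2^2\d t=\frac{\sqrt\pi\,2^{-k}}{\Gamma(\frac{k+1}{2})}.
\end{equation}
Therefore, for every $\kappa\ge0$, the orthogonal series
\begin{equation}\label{eq:Lambda}
  \Lambda_\kappa:=1+\sum_{k=1}^\infty\kappa^{k/2}
  \int_{\Delta_k(\tau)}\int_{\R^k}\rho_t(x)\,\xi(\dd t_1,\dd x_1)\cdots\xi(\dd t_k,\dd x_k)
\end{equation}
converges in $L^2$.
It is the normalized partition function of the continuum directed random polymer \cite[(1.8)]{ACQ}, with the noise acting during $[0,\tau]$.
The variance of the term with $k=1$ is $2\gamma\kappa$, where
\[
  \gamma:=\frac12\int_0^\tau\frac{\dd t}{\sqrt{4\pi t(1-t)}}=\frac{\arcsin\sqrt\tau}{2\sqrt\pi}.
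\]

We approximate $\Lambda_\kappa$ by smoothing the noise, as Bertini and Cancrini \cite{BC} do.
For $\delta>0$ put
\begin{equation}\label{eq:FK}
  Y(b,\xi):=\exp\left(\frac{\sqrt\kappa}{2\delta}\int_0^\tau\!\!\int_{b(t)-\delta}^{b(t)+\delta}\xi(\dd t,\dd x)-\frac{\kappa\tau}{4\delta}\right),
  \qquad
  \Lambda_\kappa^\delta:=\E_bY(b,\xi).
\end{equation}
Let $M_\delta$ be the operator on $L^2(\R)$ of convolution with the uniform density on $[-\delta,\delta]$.
Expanding $Y$ in Wiener chaos and averaging over $b$, we see that $\Lambda_\kappa^\delta$ is given by \eqref{eq:Lambda} with $M_\delta^{\otimes k}\rho_t$ in place of $\rho_t$.
The operators $M_\delta$ are self-adjoint contractions that converge strongly to the identity.
Hence
\begin{equation}\label{eq:smoothing}
  \E(\Lambda_\kappa-\Lambda_\kappa^\delta)^2
  =\sum_{k=1}^\infty\kappa^k\int_{\Delta_k(\tau)}\|\rho_t-M_\delta^{\otimes k}\rho_t\|_2^2\d t
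  \to0
  \qquad(\delta\to0).
\end{equation}
In particular $\Lambda_\kappa\ge0$, so $\Lambda_\kappa$ is a likelihood ratio with respect to the law of $\xi$.
Its e-power is
\[
  \Psi(\kappa):=\E(\Lambda_\kappa\log\Lambda_\kappa).
\]
Both $\Psi$ and $\gamma$ depend on $\tau$, but not on $w$.

\begin{lemma}\label{lem:Psi}
  The function $\Psi$ is a continuous increasing bijection of $[0,\infty)$ onto itself.
  The ratio $\Psi(\kappa)/(\gamma\kappa)$ exceeds 1 for all $\kappa>0$, tends to 1 as $\kappa\to0$, and tends to $\infty$ as $\kappa\to\infty$.
\end{lemma}

\begin{proof}
  Clearly $\Psi(0)=0$, and $\Psi$ is continuous because $\kappa\mapsto\Lambda_\kappa$ is continuous in $L^2$.
  For $\kappa'<\kappa$ write $\xi=\sqrt{\kappa'/\kappa}\,\xi'+\sqrt{1-\kappa'/\kappa}\,\xi''$ with independent white noises $\xi'$ and $\xi''$.
  Then $\E(\Lambda_\kappa(\xi)\mid\xi')=\Lambda_{\kappa'}(\xi')$.
  The two variables have different variances, so Jensen's inequality gives $\Psi(\kappa')<\Psi(\kappa)$.

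  Let $N$ be the term with $k=1$ in \eqref{eq:Lambda}, and put $\Lambda':=e^{N-\gamma\kappa}$.
  Then $\E\Lambda'=1$ and $\E(\Lambda_\kappa\log\Lambda')=\gamma\kappa$.
  So $\Psi(\kappa)-\gamma\kappa$ is the Kullback--Leibler divergence between the measures with densities $\Lambda_\kappa$ and $\Lambda'$.
  It is positive, because the second-order kernels of these densities, $\kappa\rho_{(t_1,t_2)}$ and $\kappa\rho_{t_1}\otimes\rho_{t_2}$, differ.
  This also shows that $\Psi$ is unbounded.

  Write $x\log x=x-1+(x-1)^2\psi(x)$, where $\psi$ is bounded and continuous on $[0,\infty)$ and $\psi(1)=1/2$.
  As $\kappa\to0$, $(\Lambda_\kappa-1)/\sqrt\kappa$ converges in $L^2$ to a variable with second moment $2\gamma$.
  Hence $\Psi(\kappa)\sim\gamma\kappa$.

  Finally, fix $x>0$ and let $\kappa\to\infty$.
  Choose $\lfloor\tau/(3\ell)\rfloor$ disjoint intervals $J\subseteq[\tau/3,2\tau/3]$ of length $\ell:=(x/\kappa)^2$.
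  Let $\Lambda_J$ be the conditional expectation of $\Lambda_\kappa$ given the noise on $J\times\R$; it is obtained by restricting all $t_j$ in \eqref{eq:Lambda} to $J$.
  The $\Lambda_J$ are independent, so their product is an e-variable, and
  \[
    \Psi(\kappa)\ge\sum_J\E(\Lambda_J\log\Lambda_J).
  \]
  By \eqref{eq:rho},
  \[
    \E\Lambda_J^2-1
    \le\frac3\tau\sum_{k=1}^\infty\frac{\kappa^k\,\ell\,(\pi\ell)^{(k-1)/2}}{(4\pi)^{k/2}\,\Gamma(\frac{k+1}{2})}
    =O(\sqrt\ell),
  \]
  so that $\|\sqrt{\Lambda_J}+1\|_4\le3$ for large $\kappa$.
  Let $V$ be the second-order term of $\Lambda_J$.
  By \eqref{eq:rho} again, $\|V\|_2^2\ge\kappa^2\ell^{3/2}/(3\pi)$.
  Hypercontractivity gives $\|V\|_4\le3\|V\|_2$ \cite[Chap.~5]{Janson}.
  By H\"older's inequality,
  \[
    \|V\|_2^2=\E\bigl(V(\Lambda_J-1)\bigr)\le9\,\|V\|_2\,\bigl\|\sqrt{\Lambda_J}-1\bigr\|_2.
  \]
  The Kullback--Leibler divergence dominates the squared Hellinger distance, so $\E(\Lambda_J\log\Lambda_J)\ge\|\sqrt{\Lambda_J}-1\|_2^2\ge\|V\|_2^2/81$.
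  Summing over $J$ gives $\liminf\Psi(\kappa)/\kappa\ge\tau x/(729\pi)$, and $x$ is arbitrary.
\end{proof}

\section{Two independent samples of order statistics}
\label{sec:order}

For a bounded function $g$, let $L[g]$ be defined by \eqref{eq:L} with $g$ in place of $m_\theta$.
If $U'$ is an independent copy of $U$, then
\begin{equation}\label{eq:replica}
  \E_0\bigl(L[g]L[g']\bigr)=\E\prod_{i=1}^n\bigl(1+g(U_i)g'(U'_i)\bigr).
\end{equation}
We first evaluate such expectations when the oscillating product $g(u)g'(u')$ is replaced by a nonnegative kernel, and then justify the replacement.

\subsection*{Nonnegative kernels}

\begin{lemma}\label{lem:kernel}
  Let $c_n\ge0$ be functions on $\R^2$ that vanish outside $[0,1]^2$ and whose integrals in either variable are at most $Bn^{-3/2}$.
  Put
  \[
    \sigma_{n,k}:=\sum_{A\subseteq\{1,\dots,n\},\ |A|=k}\E\prod_{i\in A}c_n(U_i,U'_i),
  \]
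  so that $\E\prod_i(1+c_n(U_i,U'_i))=1+\sum_{k\ge1}\sigma_{n,k}$.
  \begin{enumerate}
  \item[(i)] For all $n$ and $k$, $\sigma_{n,k}\le\sqrt\pi B^k/\Gamma(\frac{k+1}{2})$.
  \item[(ii)] Let $C_{n,t}$ be the operator on $L^2(\R)$ with kernel $nc_n(t+x/\sqrt n,\,t+x'/\sqrt n)$.
    Suppose that, in the weak operator topology, $C_{n,t}\to C$ for $t\in(0,\tau)$ and $C_{n,t}\to0$ for $t\in(\tau,1)$.
    Then
    \[
      \sigma_{n,k}\to\int_{\Delta_k(\tau)}\langle\rho_t,C^{\otimes k}\rho_t\rangle\d t.
    \]
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $l_0,\dots,l_k$ be the numbers of indices before, between, and after the elements of $A$; they sum to $n-k$.
  The density of $(U_i)_{i\in A}$ is
  \[
    p_A(u)=n!\prod_{j=0}^k\frac{(u_{j+1}-u_j)^{l_j}}{l_j!},
    \qquad 0=u_0<u_1<\dots<u_{k+1}=1.
  \]
  The Dirichlet integral gives $\|p_A\|_2^2=\frac{(n!)^2}{(2n-k)!}\prod_j\binom{2l_j}{l_j}$.
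  The sum of the products $\prod_j\binom{2l_j}{l_j}$ over $A$ is the coefficient of $x^{n-k}$ in $(1-4x)^{-(k+1)/2}$.
  Using the duplication formula for the gamma function, we obtain
  \begin{equation}\label{eq:exact}
    \sum_{|A|=k}\|p_A\|_2^2
    =\frac{\sqrt\pi\,2^{-k}}{\Gamma(\frac{k+1}{2})}\cdot\frac{n!}{(n-k)!}\cdot\frac{\Gamma(n+1)}{\Gamma(n+1-k/2)}.
  \end{equation}
  The last two factors are at most $n^k$ and $(n+1)^{k/2}\le2^kn^{k/2}$.
  By Schur's test, the operator with kernel $c_n$ has norm at most $Bn^{-3/2}$.
  So the term of $\sigma_{n,k}$ indexed by $A$, which is $\langle p_A,c_n^{\otimes k}p_A\rangle$, is at most $B^kn^{-3k/2}\|p_A\|_2^2$.
  This proves (i).

  For $t\in\Delta_k(1)$, let $\rho_t^n$ be the density of $(\sqrt n(U_{\lceil nt_j\rceil}-t_j))_{j\le k}$ if the indices $\lceil nt_j\rceil$ are distinct, and let it be 0 otherwise.
  Then
  \[
    \sigma_{n,k}=\int_{\Delta_k(1)}\bigl\langle\rho_t^n,(C_{n,t_1}\otimes\dots\otimes C_{n,t_k})\rho_t^n\bigr\rangle\d t.
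  \]
  Stirling's formula applied to $p_A$ gives $\rho_t^n(x)\to\rho_t(x)$ for all $(t,x)$; this is the local limit theorem for sample quantiles.
  The squared norm of $\rho^n$ in $L^2(\Delta_k(1)\times\R^k)$ is $n^{-3k/2}$ times \eqref{eq:exact}, and by \eqref{eq:rho} it converges to the squared norm of $\rho$.
  Hence $\rho^n\to\rho$ in this space.
  Since $\|C_{n,t}\|\le B$, we may replace $\rho^n$ by $\rho$ in the last display.
  Tensor products of bounded weakly convergent sequences of operators converge weakly, so (ii) follows by dominated convergence.
\end{proof}

\subsection*{Removing the oscillations}

In the rest of this section we assume
\begin{equation}\label{eq:range}
  1/a\le n^{3/2}\bt^2\le a,
\end{equation}
so that $n$ is of order $\theta^{-4/3}$.
Fix $\delta\in\{1,1/2,1/3,\dots\}$ and put $h:=\delta/\sqrt n$.
For $u\in[h,\tau-h]$ define
\[
  K_\delta(u,v):=\frac{\bt}{2h}\one\{|v-u|\le h\},
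  \qquad
  g_\delta(u):=-\int K_\delta(u,v)\d w(v),
\]
and let both be 0 for other $u$.
On $\Omega_a$ we have $g_\delta=O(\theta h^{-0.51})=O(\theta^{0.66})$, and \eqref{eq:K-bounds} holds for $K=K_\delta$ as well.
For $\alpha,\alpha'\in\{0,\delta\}$ put
\[
  c_{\alpha\alpha'}(u,u'):=\int K_\alpha(u,v)K_{\alpha'}(u',v)\d v,
  \qquad
  c_*(u,u'):=\theta\,\one\{|u-u'|\le2r\},
\]
where $u,u'\in[0,1]$.
Each of these kernels $c$ is nonnegative and $O(\theta)$, and its integrals in either variable are $O(\theta^2)=O(n^{-3/2})$.
Since $e^x\le1+2x$ on $[0,1]$, Lemma~\ref{lem:kernel}(i) gives, for every $\lambda>0$,
\begin{equation}\label{eq:exp-moment}
  \E\exp\Bigl(\lambda\sum_ic(U_i,U'_i)\Bigr)=O(1).
\end{equation}

For a fixed path $w$, call a function $D$ of $(U,U')$ \emph{negligible} if, for every $\lambda>0$, $\E e^{\lambda|D|}\to1$ as $\theta\to0$, uniformly in $n$ satisfying \eqref{eq:range}.
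By the Cauchy--Schwarz inequality, a sum of two negligible variables is negligible.

\begin{lemma}\label{lem:key}
  For almost every $w\in\Omega_a$, the variable
  \[
    D:=\sum_{i=1}^n\bigl(g(U_i)g'(U'_i)-c(U_i,U'_i)\bigr)
  \]
  is negligible when $(g,g',c)$ is any of the triples
  \[
    (m_\theta,m_\theta,c_{00}),\qquad(m_\theta,g_\delta,c_{0\delta}),\qquad(g_\delta,g_\delta,c_{\delta\delta}).
  \]
  For the last triple this remains true if $U'$ is replaced by $U$.
\end{lemma}

\begin{proof}
  \emph{Step 1: crowded samples.}
  Call $(U,U')$ \emph{regular} if no interval of length $\bt$ contains more than $\bt^{-0.4}$ points of either sample.
  Otherwise, one of the $1/\bt$ cells of the uniform partition of $[0,1]$ contains at least $l:=\lceil\bt^{-0.4}/2\rceil$ points of one sample.
  For small $\theta$ this has probability at most $2\bt^{-1}(en\bt/l)^l\le\exp(-\bt^{-0.4})$, because $n\bt/l\to0$.
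  On the other hand, $D=O(n\theta^{0.98})=O(\theta^{-0.36})$ for all samples.
  So the restriction of $D$ to irregular pairs is negligible.
  In the remaining steps all variables are restricted to regular pairs.
  For such pairs, uniformly in $v$,
  \begin{equation}\label{eq:count}
    \sum_iK_\alpha(U_i,v)+\sum_iK_\alpha(U'_i,v)=O(\theta^{-0.4}),
    \qquad\alpha\in\{0,\delta\},
  \end{equation}
  and the same bound holds for the kernel of $\tilde g_0$.

  \emph{Step 2: stochastic integrals.}
  Let $I=I(w,U,U')$ depend on $\theta$ only through $\bt$.
  Suppose that, for each fixed regular pair, $I$ is a forward or backward integral whose integrand is $O(\theta^{0.09})$ on $\Omega_a$, uniformly over the pairs.
  We claim that $I$ is negligible for almost every $w\in\Omega_a$.
  By Lemma~\ref{lem:tail} and the inequality $e^x-1\le xe^x$, we have $\int_{\Omega_a}(e^{\lambda|I|}-1)^{30}\d\W=O(\bt^{2.7})$.
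  Jensen's inequality and Fubini's theorem give
  \[
    \int_{\Omega_a}\bigl(\E_{U,U'}e^{\lambda|I|}-1\bigr)^{30}\d\W=O(\bt^{2.7}).
  \]
  For $\bt=1/j$ there are $O(j^{4/3})$ values of $n$ satisfying \eqref{eq:range}, and $\sum_jj^{4/3-2.7}<\infty$.
  So the integrands are summable over $(j,n)$ for almost every $w$.
  Taking $\lambda=1,2,\dots$ proves the claim.

  \emph{Step 3: the main terms.}
  By \eqref{eq:Ito}, \eqref{eq:K-bounds}, and \eqref{eq:count},
  \[
    \sum_i\bigl(g_\alpha(U_i)g_{\alpha'}(U'_i)-c_{\alpha\alpha'}(U_i,U'_i)\bigr)
  \]
  is a forward integral with integrand $O(\theta^{0.49-0.4})$, and so it is negligible.
  This settles the last triple.
  Steps 1--3 do not use the independence of $U$ and $U'$, so they also cover the case $U'=U$.
  It remains to replace $m_\theta$ by $g_0$ in the first two triples.

  \emph{Step 4: from $m_\theta$ to $\mu$.}
  The exceptional set in Lemma~\ref{lem:approx}(ii) contains $O(\theta^{-0.4})$ sample points.
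  So replacing $m_\theta$ by $\mu$ changes $D$ by $O(n\theta^{1.47}+\theta^{0.98-0.4})=o(1)$.

  \emph{Step 5: from $\mu$ to $g_0$.}
  Put $\epsilon:=\mu-g_0$, which is $O(\theta^{0.73})$.
  The sums $\sum_i\epsilon(U_i)g_\delta(U'_i)$ and $\sum_i\epsilon(U_i)\epsilon(U'_i)$ are $O(n\theta^{1.39})=o(1)$.
  By the symmetry between $U$ and $U'$, the only sum left is $\sum_i\epsilon(U_i)g_0(U'_i)$.
  The termwise bound is too weak here, and we split the indices into three groups.
  \begin{itemize}
  \item Suppose $U'_i>U_i+2r$.
    Then $\epsilon(U_i)$ is determined by the path up to time $U'_i-r$, so $\epsilon(U_i)K_0(U'_i,\cdot)$ is predictable.
    The sum over this group is a forward integral with integrand $O(\theta^{0.73-0.4})$, and Step~2 applies.
  \item Suppose $U'_i<U_i-2r$.
    Replacing $g_0$ by $\tilde g_0$ changes the sum over this group by $O(n\theta^{1.46})=o(1)$.
    Since $\epsilon(U_i)$ is determined by the path after time $U'_i+r$, the new sum is a backward integral with integrand $O(\theta^{0.73-0.4})$.
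    Step~2 applies again.
  \item The sum over the remaining indices is $O(\theta^{0.22})\sum_ic_*(U_i,U'_i)$.
    It is negligible by \eqref{eq:exp-moment} and Jensen's inequality.\qedhere
  \end{itemize}
\end{proof}

\section{The optimal signed-rank e-test}
\label{sec:limit}

We can now find the full limiting distribution of the optimal signed-rank e-value, and not only its e-power (cf.\ \cite[Remark~3.1]{VW}).

\begin{theorem}\label{thm:limit}
  For almost every positive path $w$ the following holds.
  If $\theta\to0$ and $n^{3/2}\theta^2\to\kappa\in(0,\infty)$, then under the null hypothesis $L_{n,\theta}$ is bounded in $L^2$ and converges in distribution to $\Lambda_\kappa$.
  Under $Q_\theta^n$ it converges in distribution to the size-biased version of $\Lambda_\kappa$.
  Furthermore,
  \[
    \Pi_\Rank(n,\theta)\to\Psi(\kappa),
    \qquad
    \Pi_\Lin(n,\theta)\to\gamma\kappa.
  \]
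\end{theorem}

\begin{proof}
  Discard the exceptional sets of Lemma~\ref{lem:key} for the countably many pairs $(a,\delta)$.
  Choose $a$ such that $w\in\Omega_a$ and $1/a<\kappa<a$; then \eqref{eq:range} eventually holds.

  \emph{Step 1: second moments.}
  Let $(g,g',c)$ be one of the triples in Lemma~\ref{lem:key}.
  Since $n\theta^{1.96}\to0$, we have, uniformly in $U$ and $U'$,
  \[
    \prod_i\bigl(1+g(U_i)g'(U'_i)\bigr)=e^{D+o(1)}\prod_i\bigl(1+c(U_i,U'_i)\bigr).
  \]
  The last product is bounded in $L^2$ by \eqref{eq:exp-moment}, and $e^D\to1$ in $L^2$ by Lemma~\ref{lem:key}.
  So \eqref{eq:replica} gives
  \begin{equation}\label{eq:replace}
    \E_0\bigl(L[g]L[g']\bigr)=\E\prod_i\bigl(1+c(U_i,U'_i)\bigr)+o(1).
  \end{equation}

  We check the condition of Lemma~\ref{lem:kernel}(ii) for $c=c_{\alpha\alpha'}$.
  For a continuous function $\chi$ with compact support, put
  \[
    \chi_\alpha(y):=\frac1{\bt}\int\chi\bigl(\sqrt n(u-t)\bigr)K_\alpha(u,t+y/\sqrt n)\d u.
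  \]
  For two such functions, $\langle\chi,C_{n,t}\chi'\rangle=n^{3/2}\bt^2\langle\chi_\alpha,\chi'_{\alpha'}\rangle$.
  If $t>\tau$, then $\chi_\alpha=0$ for large $n$.
  If $0<t<\tau$, then $\chi_\delta=M_\delta\chi$ for large $n$.
  In this case we also have $\chi_0\to\chi$ uniformly, with bounded supports.
  Indeed, $K_0(u,v)$ vanishes for $|u-v|>r$, where $r\sqrt n\to0$, and the continuity of $w$ gives $\int K_0(u,v)\d u\sim\bt$ uniformly for $v$ near $t$.
  As the operators $C_{n,t}$ are uniformly bounded, the condition holds for the three triples with $C=\kappa\,\mathrm{Id}$, $\kappa M_\delta$, and $\kappa M_\delta^2$, respectively.

  Part (i) of Lemma~\ref{lem:kernel} allows us to sum the limits in part (ii) over $k$.
  Thus $\E_0L_{n,\theta}^2\to\E\Lambda_\kappa^2$.
  Expanding the square and using \eqref{eq:replace} three times, we also obtain
  \begin{equation}\label{eq:L2}
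    \E_0\bigl(L_{n,\theta}-L[g_\delta]\bigr)^2
    \to\sum_{k=1}^\infty\kappa^k\int_{\Delta_k(\tau)}\|\rho_t-M_\delta^{\otimes k}\rho_t\|_2^2\d t.
  \end{equation}
  By \eqref{eq:smoothing}, the right-hand side tends to 0 as $\delta\to0$.

  \emph{Step 2: the smoothed e-variable.}
  We show that $L[g_\delta]$ converges in distribution to $\Lambda_\kappa^\delta$ for fixed $\delta$.
  Let $U^1,\dots,U^q$ be independent copies of $U$, independent of $s$, and put
  \[
    Y_n^j:=\prod_i\bigl(1+s_ig_\delta(U_i^j)\bigr),
    \quad
    S_n^j:=\sum_is_ig_\delta(U_i^j),
    \quad
    \Sigma_n^{jl}:=\sum_ig_\delta(U_i^j)g_\delta(U_i^l).
  \]
  For $u,u'\in[h,\tau-h]$,
  \[
    nc_{\delta\delta}(u,u')=n^{3/2}\bt^2R\bigl(\sqrt n(u-u')\bigr),
    \qquad
    R(x):=\frac{(2\delta-|x|)^+}{4\delta^2},
  \]
  and $c_{\delta\delta}=0$ otherwise.
  The uniform quantile processes $\sqrt n(U^j_{\lceil nt\rceil}-t)$ converge in distribution, in the supremum norm, to independent Brownian bridges $b^j$ \cite[Chap.~3]{SW}.
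  By Lemma~\ref{lem:key}, including its last sentence, the matrix $\Sigma_n$ converges in distribution to the matrix $\Sigma$ with entries
  \[
    \Sigma^{jl}:=\kappa\int_0^\tau R\bigl(b^j(t)-b^l(t)\bigr)\d t.
  \]
  Given the bridges, $\Sigma$ is the covariance matrix of the Gaussian terms in \eqref{eq:FK} for $b=b^1,\dots,b^q$.

  Given $U^1,\dots,U^q$, the characteristic function of $S_n$ at $y\in\R^q$ is
  \[
    \prod_i\cos\Bigl(\sum_jy_jg_\delta(U_i^j)\Bigr)=\exp\bigl(-y^\top\Sigma_ny/2+o(1)\bigr),
  \]
  since $n\sup|g_\delta|^3\to0$.
  For the same reason, $\log Y_n^j=S_n^j-\Sigma_n^{jj}/2+o(1)$.
  It follows that $(Y_n^1,\dots,Y_n^q)$ converges in distribution to $(Y(b^1,\xi),\dots,Y(b^q,\xi))$.

  Given $s$, the $Y_n^j$ are IID with mean $L[g_\delta]$.
  Therefore
  \[
    \E\Bigl(L[g_\delta]-\frac1q\sum_{j=1}^qY_n^j\Bigr)^2
    \le\frac{\E(Y_n^1)^2}{q}
    \le\frac{\E\exp\Sigma_n^{11}}{q}.
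  \]
  The last numerator is bounded, by Lemma~\ref{lem:key} and the bound $nc_{\delta\delta}=O(1)$.
  Similarly, the mean squared distance between $\Lambda_\kappa^\delta$ and $q^{-1}\sum_jY(b^j,\xi)$ is at most $e^{\kappa\tau/(2\delta)}/q$.
  Letting $n\to\infty$ and then $q\to\infty$ proves the claim \cite[Theorem~3.2]{Billingsley}.

  \emph{Step 3: conclusion.}
  Letting $n\to\infty$ and then $\delta\to0$ in the same way, we deduce from Step~2, \eqref{eq:smoothing}, and \eqref{eq:L2} that $L_{n,\theta}$ converges in distribution to $\Lambda_\kappa$.
  Since $L_{n,\theta}$ is bounded in $L^2$, we have $\E_0F(L_{n,\theta})\to\E F(\Lambda_\kappa)$ for every continuous $F$ on $[0,\infty)$ with $F(x)=o(x^2)$ at infinity.
  Taking $F(x)=x\log x$ gives the limit of $\Pi_\Rank$.
  Taking $F(x)$ to be $x$ times a bounded continuous function gives the limit law under $Q_\theta^n$.
  Finally, by Lemma~\ref{lem:key} and Lemma~\ref{lem:kernel}(ii) with $k=1$,
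  \[
    \sum_i\bigl(\E\,m_\theta(U_i)\bigr)^2=\E\sum_ic_{00}(U_i,U'_i)+o(1)\to2\gamma\kappa.
  \]
  As $m_\theta\to0$ uniformly, Lemma~\ref{lem:powers} gives $\Pi_\Lin\to\gamma\kappa$.
\end{proof}

\begin{remark}
  Alberts, Khanin, and Quastel \cite{AKQ} obtained the continuum polymer as a limit of discrete polymers with weak disorder, and Caravenna, Sun, and Zygouras \cite{CSZ} gave a general method for such limits.
  The term-by-term comparison in Lemma~\ref{lem:kernel} is in their spirit.
  Kim and Lamacraft \cite{KL} study a polymer that arises in inference, namely in tracking a random walk through noisy images.
  In these works every space-time site has its own independent noise variable.
  In \eqref{eq:L}, the role of the environment is played by the array $s_im_\theta(u)$, which has rank one and contains only $n$ random signs, the path $w$ being fixed.
  Lemma~\ref{lem:key} takes the place of the missing independence.
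\end{remark}

\section{Asymptotic efficiency of signed-rank e-tests}
\label{sec:ARE}

\begin{theorem}\label{thm:ARE}
  For almost every positive path $w$ and every $\beta>0$, as $\theta\to0$,
  \[
    n_\Rank\sim\bigl(\Psi^{-1}(\beta)\bigr)^{2/3}|\theta|^{-4/3},
    \qquad
    n_\Lin\sim(\beta/\gamma)^{2/3}|\theta|^{-4/3}.
  \]
  In particular, the efficiency of $\EEE_\Rank$ is 0.
  The limit
  \[
    \operatorname{eff}(\beta):=\lim_{\theta\to0}\frac{n_\Rank}{n_\Lin}
    =\left(\frac{\gamma\Psi^{-1}(\beta)}{\beta}\right)^{2/3}
  \]
  lies in $(0,1)$, tends to 1 as $\beta\to0$, and tends to 0 as $\beta\to\infty$.
\end{theorem}

\begin{proof}
  Let $0<\kappa_-<\Psi^{-1}(\beta)<\kappa_+$ and $n_\pm:=\lfloor(\kappa_\pm/\theta^2)^{2/3}\rfloor$.
  By Theorem~\ref{thm:limit} and Lemma~\ref{lem:Psi}, $\Pi_\Rank(n_-,\theta)<\beta<\Pi_\Rank(n_+,\theta)$ for small $\theta$.
  The monotonicity in Lemma~\ref{lem:powers} gives $n_-<n_\Rank\le n_+$.
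  The same argument applies to $n_\Lin$.
  The remaining statements follow from Theorem~\ref{thm:sym} and Lemma~\ref{lem:Psi}.
\end{proof}

Thus, where the best e-test of symmetry needs $n$ observations, signed ranks need order $n^{4/3}$.
Two other features of the regular case also disappear.
No choice of scores makes a linear e-test asymptotically optimal among signed-rank e-tests.
And since $\operatorname{eff}(\beta)$ depends on $\beta$, the asymptotic relative efficiency of $\EEE_\Lin$ with respect to $\EEE_\Rank$, as defined in \cite{VW}, does not exist.

\begin{remark}
  The lower bound also applies to classical tests.
  If $n=o(|\theta|^{-4/3})$, then $\Pi_\Rank\to0$ by monotonicity, and Pinsker's inequality shows that the power of any signed-rank test exceeds its size by at most $o(1)$.
  By the Neyman--Pearson lemma, the largest power of a randomized signed-rank test of level $\alpha$ is $\min_{0\le x\le1/\alpha}(\alpha x+\E_0(L_{n,\theta}-x)^+)$.
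  If $n^{3/2}\theta^2\to\kappa$, Theorem~\ref{thm:limit} shows that this converges to the same expression with $\Lambda_\kappa$ in place of $L_{n,\theta}$.
\end{remark}

\subsection*{Results for the model on the circle}

For $\tau=1$ the limit is exactly solvable.
Let $\mathcal Z(t,x)$ solve the stochastic heat equation
\[
  \partial_t\mathcal Z=\tfrac12\partial_x^2\mathcal Z+\xi\mathcal Z
\]
with Dirac initial condition at 0; its logarithm solves the Kardar--Parisi--Zhang equation.
By the chaos expansion and Brownian scaling, $\Lambda_\kappa$ has the law of $\sqrt{2\pi t}\,\mathcal Z(t,0)$ at $t=\kappa^2$ \cite[Sect.~1.1]{ACQ}.
So the time in this equation corresponds to $n^3\theta^4$.
The law of $\log\Lambda_\kappa+\kappa^2/24$ is the crossover distribution, which Amir, Corwin, and Quastel expressed through Fredholm determinants \cite[Theorem~1.1]{ACQ}.

\begin{corollary}\label{cor:circle}
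  Let $\tau=1$.
  As $\kappa\to\infty$, the variable $(\log\Lambda_\kappa+\kappa^2/24)/(\kappa^2/2)^{1/3}$ converges in distribution to the GUE Tracy--Widom law, and $\Psi(\kappa)\sim\kappa^2/12$.
  Consequently, for almost every positive path $w$, as $\beta\to\infty$,
  \[
    \lim_{\theta\to0}|\theta|^{4/3}n_\Rank(\beta,\theta)\sim(12\beta)^{1/3},
    \qquad
    \operatorname{eff}(\beta)\sim\left(\frac{3\pi}{4\beta}\right)^{1/3}.
  \]
\end{corollary}

\begin{proof}
  The first statement is \cite[Corollary~1.3]{ACQ}.
  Das and Tsai \cite[Theorem~1.2(a)]{DT} proved that $t^{-1}\log\E(e^{t/12}\mathcal Z(2t,0))^p\to p^3/12$ as $t\to\infty$, for every real $p>0$.
  In our notation,
  \[
    \kappa^{-2}\log\E\Lambda_\kappa^p\to\frac{p^3-p}{24}.
  \]
  The left-hand side is convex and differentiable in $p$, and its derivative at $p=1$ is $\Psi(\kappa)/\kappa^2$.
  Pointwise convergence of convex functions to a differentiable limit implies convergence of the derivatives.
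  Hence $\Psi(\kappa)/\kappa^2\to1/12$.
  It remains to apply Theorem~\ref{thm:ARE} with $\gamma=\sqrt\pi/4$.
\end{proof}

On the circle, therefore, doubling the sample size multiplies the limiting e-power of the best signed-rank e-test by nearly 8 when $\kappa$ is large.
The factor is $2\sqrt2$ for linear signed-rank e-tests and 2 for the parametric likelihood ratio.

\section{Directions of further research}
\label{sec:conclusion}

Our results concern one family of non-regular densities and e-tests tuned to the alternative.
We have not proved any of the statements suggested below.

\subsection*{Other degrees of roughness}

Suppose that $w$ is replaced by a fractional Brownian path with Hurst index $H\in(1/2,1)$.
The informal calculation of Sect.~\ref{sec:Lambda} suggests sample sizes of order $|\theta|^{-2H}$ for the best e-test of symmetry and $|\theta|^{-2/(2-H)}$ for signed ranks.
Both exponents approach the regular value 2 as $H\to1$.
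Our proof relies on It\^o calculus and does not cover this case.
It would also be interesting to know whether $4/3$ is the worst exponent among location models in which the best e-test of symmetry needs order $|\theta|^{-1}$ observations.

\subsection*{Large e-power}

In Corollary~\ref{cor:circle}, the limit $\theta\to0$ is taken first.
For a fixed $\theta$, the cubic growth of $\Pi_\Rank$ in $n$ cannot continue indefinitely, since $\Pi_\Rank\le\Pi_\Sym$.
The expressions $n^3\theta^4$ and $n|\theta|$ become comparable when $n$ is of order $|\theta|^{-3/2}$, and we expect signed ranks to regain a positive fraction of the e-power at that sample size.
For the model on the line we expect $\Psi(\kappa)\sim\tau\kappa^2/12$, whereas Lemma~\ref{lem:Psi} gives only superlinear growth.

\subsection*{Mixtures over the density}

All four optimal e-tests are allowed to depend on $w$.
This only strengthens the lower bounds, but it leaves open what can be achieved when $w$ is unknown.
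Averaging the alternative over $w$ would give a natural test case for the definition of efficiency through mixtures proposed in \cite[Sect.~9]{VW}.

\begin{thebibliography}{99}

\bibitem{AKQ}
T.~Alberts, K.~Khanin, and J.~Quastel.
The intermediate disorder regime for directed polymers in dimension $1+1$.
\emph{Annals of Probability}, 42:1212--1256, 2014.

\bibitem{ACQ}
G.~Amir, I.~Corwin, and J.~Quastel.
Probability distribution of the free energy of the continuum directed random polymer in $1+1$ dimensions.
\emph{Communications on Pure and Applied Mathematics}, 64:466--537, 2011.
Numbering as in arXiv:1003.0443.

\bibitem{BC}
L.~Bertini and N.~Cancrini.
The stochastic heat equation: Feynman--Kac formula and intermittence.
\emph{Journal of Statistical Physics}, 78:1377--1401, 1995.

\bibitem{Billingsley}
P.~Billingsley.
\emph{Convergence of Probability Measures}.
Wiley, New York, second edition, 1999.

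\bibitem{CSZ}
F.~Caravenna, R.~Sun, and N.~Zygouras.
Polynomial chaos and scaling limits of disordered systems.
\emph{Journal of the European Mathematical Society}, 19:1--65, 2017.

\bibitem{DT}
S.~Das and L.-C.~Tsai.
Fractional moments of the stochastic heat equation.
\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 57:778--799, 2021.
Numbering as in arXiv:1910.09271.

\bibitem{Hajek}
J.~H\'ajek.
Asymptotic sufficiency of the vector of ranks in the Bahadur sense.
\emph{Annals of Statistics}, 2:75--83, 1974.

\bibitem{HS}
J.~H\'ajek and Z.~\v{S}id\'ak.
\emph{Theory of Rank Tests}.
Academia, Prague, 1967.

\bibitem{HW}
M.~Hallin and B.~J.~M.~Werker.
Semi-parametric efficiency, distribution-freeness and invariance.
\emph{Bernoulli}, 9:137--165, 2003.

\bibitem{Hoeffding}
W.~Hoeffding.
``Optimum'' nonparametric tests.
In \emph{Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability}, pages 83--92, 1951.

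\bibitem{Janson}
S.~Janson.
\emph{Gaussian Hilbert Spaces}.
Cambridge University Press, 1997.

\bibitem{JM}
A.~Janssen and D.~M.~Mason.
\emph{Non-Standard Rank Tests}.
Lecture Notes in Statistics 65. Springer, New York, 1990.

\bibitem{KL}
S.~W.~P.~Kim and A.~Lamacraft.
The planted directed polymer: inferring a random walk from noisy images.
arXiv:2404.07263, 2024.

\bibitem{Koning}
N.~W.~Koning.
Measuring evidence against exchangeability and group invariance with e-values.
arXiv:2310.01153.

\bibitem{LRR}
M.~Larsson, A.~Ramdas, and J.~Ruf.
The numeraire e-variable and reverse information projection.
\emph{Annals of Statistics}, 53, 2025.

\bibitem{LY}
L.~Le~Cam and G.~L.~Yang.
On the preservation of local asymptotic normality under information loss.
\emph{Annals of Statistics}, 16:483--520, 1988.

\bibitem{SW}
G.~R.~Shorack and J.~A.~Wellner.
\emph{Empirical Processes with Applications to Statistics}.
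Wiley, New York, 1986.

\bibitem{vdV}
A.~W.~van~der~Vaart.
\emph{Asymptotic Statistics}.
Cambridge University Press, 1998.

\bibitem{VW}
V.~Vovk and R.~Wang.
Nonparametric e-tests of symmetry.
arXiv:2208.08925, first posted in August 2022.

\end{thebibliography}
\end{document}
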